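# Direct Access for Boolean Combinations of Conjunctive Queries and Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct access structure for a query $Q$ and a database $\mathbf D$ returns, on input $k$, the $k$-th answer in lexicographic order. Conditionally tight preprocessing exponents for polylogarithmic access time are known for join queries, and for self-join free join queries with negated atoms. We extend them to all quantifier-free first-order queries over ordered databases, with unrestricted use of negation, disjunction, self-joins, $=$ and $<$. We define a computable width $w(Q)$ and obtain direct access after preprocessing time $\tilde O(|\mathbf D|^{w(Q)})$, in data complexity. This exponent is optimal under a hypothesis on online set intersection, which is already necessary for optimality on star joins.

The algorithm also handles Boolean combinations of conjunctive queries with projections and of comparisons between free variables, and hence all unions of conjunctive queries. For this class, assuming that sparse hypercliques cannot be detected in quasilinear time, quasilinear preprocessing is possible exactly when $w(Q)=1$.

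Both results come from an unconditional equivalence with finitely many counting problems on self-join free conjunctive queries. This equivalence also shows that self-joins save at most polylogarithmic factors for a signed join query, unless some atom occurs with both signs. This answers a question of Capelli, Carmeli, Irwin and Salvati.

## 1. Introduction

The *direct access task*, introduced in [BDGO08], asks to present the answers of a query $Q$ on a database $\mathbf D$ as if they were stored in a sorted array, without building that array. An algorithm first preprocesses $\mathbf D$. It must then return the $k$-th answer for any given $k$, or report that there is none. Counting, sampling and computing quantiles all reduce to this task. The central question is how much preprocessing a given query needs if the order is lexicographic and each access must take polylogarithmic time.

Previous work answers this question for conjunctions. Carmeli, Tziavelis, Gatterbauer, Kimelfeld and Riedewald [CTG+23] identified the self-join free conjunctive queries that admit quasilinear preprocessing, and Carmeli, Lutz and Przybyłko [CLP26] lifted this dichotomy to self-joins. For join queries, Bringmann, Carmeli and Mengel [BCM22] determined the exact exponent, called the incompatibility number. Capelli, Carmeli, Irwin and Salvati [CCIS26] then treated self-join free *signed* join queries, which may contain negated atoms. Such a query is as hard as the hardest positive query obtained by deleting some negated atoms and making the others positive. Frisk and Koutris [FK26] obtained constant-delay enumeration with the same exponent. All the lower bounds in this line of work are conditional.

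Much less is known beyond these classes. Signed join queries with self-joins are left open in [CCIS26]. For unions, a tractable subclass and a hard example appear in [CZB+20]. For comparisons, Carmeli and Tziavelis [CT25] give quasilinear dichotomies for self-join free queries that are ranked by a minimum or contain one predicate $x\le\min X$.

The obstacle is that a query can be easier than its parts. Consider
$$Q_{\min}(x_1,\dots,x_5)\;=\;R_1(x_1,x_4)\wedge R_2(x_2,x_5)\wedge x_3=\min(x_4,x_5).$$
Splitting on which of $x_4,x_5$ is smaller gives two queries that each encode set intersection. Yet the number of answers of $Q_{\min}$ with given $x_1,x_2$ and with $x_3\ge d$ is a product of two numbers found by binary search. A classification has to account for every cancellation of this kind, whether it comes from the Boolean connectives, from self-joins or from the order.

In this paper, we give such a classification for *compound queries*. These are Boolean combinations of conjunctive queries and of comparisons between free variables. All results are in data complexity and up to polylogarithmic factors.

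- Direct access for a compound query is equivalent to an explicit finite set of counting problems on self-join free conjunctive queries, without negation or comparisons (Theorem 4.3). This is unconditional. It yields a computable width $w(Q)$ and an algorithm with preprocessing time $\tilde O(|\mathbf D|^{w(Q)})$ (Theorem 5.1).
- For every quantifier-free query, the exponent $w(Q)$ is optimal under the Set Intersection Hypothesis (Theorem 5.3). This hypothesis cannot be weakened (Remark 5.4).
- For every compound query, quasilinear preprocessing is possible if and only if $w(Q)=1$, under the Sparse Hyperclique Hypothesis (Theorem 5.5). In particular, this is a decidable dichotomy for all unions of conjunctive queries.
- A signed join query in which no atom occurs with both signs is unconditionally equivalent to its self-join free version (Theorem 6.1). For unions, in contrast, identifying unary relation symbols can turn a query of arbitrarily large width into a quasilinear one (Proposition 6.2).

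The tight lower bounds of [BCM22, CCIS26] were derived from the Zero-Clique Conjecture, which has since been refuted [AV26]. The dense form of the Hyperclique Hypothesis has been refuted as well [Fis26]. We use neither. Our two hypotheses, stated in Section 2, are weaker and to our knowledge remain open.

Our method develops the two tools of [CCIS26], subtraction and binarisation. Replacing comparisons by equalities between binary prefixes is a classical idea [TGR21], and it has been made reversible for Boolean intersection joins [ACKO22]. The usual replacement produces spurious hard terms, as it does for $Q_{\min}$. We use a signed replacement instead, built from Saliola's idempotents for the algebra of weak orders [Sal09, AM17]. The same idempotents let us recover every term that does not cancel from a direct access structure for $Q$. We then show that the surviving terms supply their own elimination orders, which makes the upper and lower bounds meet.

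Some other ingredients are borrowed. Isolating one conjunctive query from a linear combination, by products and interpolation, follows [CM16, CDM17, DRW19], and we adapt it to ordered domains. The embedding of set intersection follows [BCM22]. Cancellations between order patterns were exploited for counting in [EL21].

**Organisation of the paper.** Section 2 fixes notation. Section 3 develops the binarisation of comparisons, and Section 4 proves the equivalence. Section 5 derives the algorithm and the lower bounds. Section 6 studies self-joins.

## 2. Preliminaries

**General notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for the truth value of a statement. The notation $\tilde O$ hides polylogarithmic factors. An $n$-tuple is identified with a map defined on $[n]$.

**Databases and queries.** A database $\mathbf D$ consists of a finite totally ordered domain $D$ and relations on $D$. Its size $|\mathbf D|$ is $|D|$ plus the number of tuples. After sorting, we may assume that $D=\{0,\dots,|D|-1\}$.

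A *conjunctive query* (CQ) $M$ on a set $V$ of free variables is a finite set of relational atoms without constants. Its variables outside $V$ are *quantified*. A free variable need not occur in an atom. A map $h\colon V\to D$ is an answer, written $h\models M$, if it extends to a homomorphism from $M$ to $\mathbf D$. A *join query* is a CQ without quantified variables. A CQ is *self-join free* if its atoms have distinct symbols.

We also view $M$ as a database whose domain is its set of variables. We write $M'\to M$ if some homomorphism from $M'$ to $M$ fixes $V$ pointwise. Two CQs on $V$ are equivalent exactly when $M'\to M$ and $M\to M'$. Every CQ is equivalent to a *core*, which is unique up to renaming quantified variables and in which every endomorphism fixing $V$ is an automorphism [CM77].

A *compound query* $Q(x_1,\dots,x_n)$, with $n\ge1$, is a Boolean combination of CQs on $\{x_1,\dots,x_n\}$ and of comparisons $x_i<x_j$ and $x_i=x_j$. It is *quantifier-free* if none of its CQs has a quantified variable. Its set of answers $Q(\mathbf D)\subseteq D^n$ is ordered lexicographically, with $x_1$ most significant. Other variable orders are obtained by renaming.

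**Model of computation.** We use the word-RAM with words of logarithmic length, and queries are fixed. For a real $\eta\ge1$, a problem is *solvable with exponent $\eta$* if, after preprocessing an input of size $N$ in time $\tilde O(N^\eta)$, every request can be answered in polylogarithmic time.

**Direct access tasks.** A *box* is a set
$$\{a_1\}\times\dots\times\{a_{p-1}\}\times I\times D^{n-p},$$
where $p\in[n]$ and $I$ is an interval of $D$. *Box counting* asks for $|Q(\mathbf D)\cap Z|$, given a box $Z$. The following is standard [BCM22, CCIS26].

**Lemma 2.1.** *Direct access for $Q$ is solvable with exponent $\eta$ if and only if box counting for $Q$ is.*

*Proof.* The answers in a box are consecutive, so two binary searches over the indices locate them. Conversely, the $k$-th answer is found one coordinate at a time, by binary search with box counts. ∎

**Hypergraphs.** The hypergraph $H(J)$ of a CQ $J$ has the variables as vertices and one edge per atom. We only use hypergraphs in which every vertex lies in an edge. The fractional edge cover number of a vertex set $W$ is denoted by $\rho^*(W)$. A hypergraph is *acyclic* if it has a join tree. In an acyclic hypergraph, every set of pairwise adjacent vertices lies in an edge [BFMY83].

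For a vertex set $K$, let $\partial K$ be the set of vertices outside $K$ that are adjacent to $K$. For a vertex set $X$ and a vertex $u\notin X$, let $K$ be the connected component of $u$ in $H-X$, and put
$$\operatorname{cost}(X,u)=\rho^*(\{u\}\cup\partial K).$$
For $u\in X$, put $\operatorname{cost}(X,u)=0$.

An *extension* of $X$ is a listing $u_1,\dots,u_r$ of the vertices outside $X$. Its cost is the maximum of the numbers $\operatorname{cost}(X\cup\{u_1,\dots,u_{i-1}\},u_i)$, or $0$ if $r=0$.

The *incompatibility number* $\iota(J)$ of a join query on $x_1,\dots,x_n$ is the cost of the extension $x_1,\dots,x_n$ of $\emptyset$ [BCM22, Lemma 7 and Definition 9]. Here we add all singleton edges, which matters only for variables that occur in no atom. In [CCIS26], this number is the fractional hyperorder width of the reversed order.

**Counting extensions.** Let $J$ be a self-join free CQ in which every variable occurs in an atom. Let $X$ be a set of free variables and $u$ a free variable. In the problem $\mathrm{Count}(J,X,u)$, a request consists of a map $\xi\colon X\to D$ and an interval $I$. It asks for the number of answers $\alpha$ of $J$ with $\alpha|_X=\xi$ and $\alpha(u)\in I$. The next lemma is the usual variable elimination argument.

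**Lemma 2.2.** *Let $\eta\ge1$. Suppose that $X$ has an extension in $H(J)$ of cost at most $\eta$ that lists the free variables before the quantified ones, and that starts with $u$ if $u\notin X$. Then $\mathrm{Count}(J,X,u)$ is solvable with exponent $\eta$.*

*Proof.* For a set $W$ of variables, let $\mathrm{Sol}(W)$ be the join of the projections of all relations onto $W$. If $\rho^*(W)\le\eta$, it can be computed in time $\tilde O(|\mathbf D|^\eta)$ [NPRR18].

Let $u_1,\dots,u_r$ be the extension, and let $K_i$ be the component of $u_i$ after deleting $X\cup\{u_1,\dots,u_{i-1}\}$. For $\beta\in\mathrm{Sol}(\partial K_i)$, let $f_i(\beta)$ count the assignments of the free variables of $K_i$ that, together with $\beta$, extend to an assignment satisfying all atoms that meet $K_i$.

The components of $K_i\setminus\{u_i\}$ are sets $K_j$ with $j>i$ and $\partial K_j\subseteq\partial K_i\cup\{u_i\}$. If $u_i$ is free, then
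$$f_i(\beta)=\sum_{d\,:\,(\beta,d)\in\mathrm{Sol}(\partial K_i\cup\{u_i\})}\ \prod_j f_j\big((\beta,d)|_{\partial K_j}\big),$$
where the product ranges over these components. No value $d$ is lost, because atoms that do not meet $K_i$ do not contain $u_i$. If $u_i$ is quantified, then so is all of $K_i$, and the sum is replaced by a maximum (zero over the empty set).

We compute these tables for decreasing $i$. We keep the summands sorted by $(\beta,d)$, together with their prefix sums.

The answer to a request is $0$ if $\xi\notin\mathrm{Sol}(X)$, which is tested by lookups in the projected relations. It is also $0$ if $u\in X$ and $\xi(u)\notin I$. Otherwise it is the product of the values $f_i(\xi|_{\partial K_i})$ over the components $K_i$ of $H(J)-X$. If $u=u_1$, the sum defining $f_1$ is restricted to $d\in I$. ∎

**Hypotheses.** In *$r$-set intersection*, one preprocesses a family of non-empty sets of total size $N$. A request names $r$ of the sets, possibly with repetitions, and asks for the size of their intersection. Tabulation solves this problem with exponent $r$.

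*Set Intersection Hypothesis.* For no $r\ge2$ is $r$-set intersection solvable with an exponent $\eta<r$.

This follows from the same statement for testing whether the intersection is empty, which is the online set disjointness problem of [GKLP17, BCM22].

*Sparse Hyperclique Hypothesis.* For no $r\ge2$ can one decide in time $\tilde O(N)$ whether an $r$-uniform hypergraph with $N$ edges has $r+1$ vertices all of whose $r$-subsets are edges.

This is the form used in [CTG+23, CT25]. It implies that no self-join free Boolean CQ with a cyclic hypergraph can be evaluated in time $\tilde O(|\mathbf D|)$ [Bra13].

## 3. Binarising comparisons

In this section, we expand a function of the relative order of $m$ values into polylogarithmically many conjunctions of equalities between bit segments.

### 3.1. The algebra of order types

For a map $h$ from $[m]$ to a totally ordered set, its *type* $\operatorname{tp}(h)$ is the weak order that it induces on $[m]$. The product $FG$ of two types orders $[m]$ by $F$ and breaks ties by $G$. Thus, when pairs are compared lexicographically, the map $v\mapsto(h(v),h'(v))$ has type $\operatorname{tp}(h)\operatorname{tp}(h')$. The product is associative, and its identity $1$ is the type of a constant map. We extend it bilinearly to rational linear combinations of types.

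For partitions of $[m]$, we write $\sigma\le\pi$ if $\sigma$ refines $\pi$. The partition into singletons is $\bot$. The *support* of a type is its partition into classes of tied elements, so the types of support $\bot$ are the linear orders. The support of $FG$ is the common refinement of the two supports. If the support of $F$ refines that of $G$, then $FG=F$. Put $\chi_\pi(F)=1$ if every block of $\pi$ is tied in $F$, and $\chi_\pi(F)=0$ otherwise.

Let $U_\pi$ be the average of the types of support $\pi$, and define recursively
$$E_\pi=U_\pi-\sum_{\sigma<\pi}U_\pi E_\sigma .$$
This construction and the next lemma are due to Saliola [Sal09]; see also [AM17]. We include a proof.

**Lemma 3.1.** *Each $E_\pi-U_\pi$ is a combination of types whose support is strictly finer than $\pi$. Moreover, for every type $F$:*

1. $\sum_\pi E_\pi=1$;
2. $FE_\pi=0$ *if* $\chi_\pi(F)=0$;
3. $E_\pi FE_\sigma=0$ *unless* $\sigma\le\pi$;
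4. $E_\pi FE_\pi=\chi_\pi(F)E_\pi$.

*Proof.* The claim on supports follows by induction on $\pi$. If $G$ is a type of support $\tau$, then $GU_\tau=G$, so the definition of $E_\tau$ gives
$$G=\sum_{\sigma\le\tau}GE_\sigma. \tag{1}$$
Taking $G=1$ proves item 1.

We prove item 2 by induction on $\pi$. Let $G'$ be a type of support $\pi$. Since $\chi_\pi(F)=0$, the type $G=FG'$ has a support $\tau<\pi$. By induction, $GE_\sigma=0$ for every $\sigma<\pi$ with $\sigma\not\le\tau$. Hence (1) gives $G-\sum_{\sigma<\pi}GE_\sigma=0$. Averaging over $G'$ yields $FE_\pi=0$.

Every type occurring in $E_\pi F$ has support at most $\pi$, so item 3 follows from item 2.

Item 2 and the claim on supports also give $E_\pi FE_\pi=U_\pi FE_\pi$. This vanishes if $\chi_\pi(F)=0$. Otherwise $U_\pi F=U_\pi$, and $U_\pi E_\pi=E_\pi$ because $U_\pi U_\pi=U_\pi$. ∎

A *weight* is a rational function $g$ on types such that $g(F)$ is the average of $g$ over the linear orders refining $F$. A weight is therefore specified by arbitrary values on linear orders. We extend weights linearly, so that $g(F)=g(FE_\bot)$.

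A *chain* is a sequence of partitions $c=(\pi_0>\pi_1>\dots>\pi_s)$ with $s\ge0$ and $\pi_s=\bot$. For types $G_1,\dots,G_s$, put
$$c[G_1,\dots,G_s]=E_{\pi_0}G_1E_{\pi_1}\cdots G_sE_{\pi_s}.$$
A weight $g$ *detects* $c$ if $g(c[G_1,\dots,G_s])\ne0$ for some types $G_1,\dots,G_s$. This is a finite test.

### 3.2. The expansion

Consider strings of $b\ge1$ bits, ordered lexicographically. A *scheme* $S$ consists of:

- a chain $c=(\pi_0>\dots>\pi_s)$;
- positions $\ell_1<\dots<\ell_s$ in $[b]$;
- maps $\beta_1,\dots,\beta_s\colon[m]\to\{0,1\}$, where $\beta_i$ is constant on each block of $\pi_i$.

There are $O(b^{m-1})$ schemes. Put $E_S=c[\operatorname{tp}(\beta_1),\dots,\operatorname{tp}(\beta_s)]$.

Let $\ell_0=0$ and $\ell_{s+1}=b+1$. For $0\le i\le s$, *segment $i$* of a string is its part strictly between positions $\ell_i$ and $\ell_{i+1}$. A map $h\colon[m]\to\{0,1\}^b$ *fits* $S$ if two conditions hold:

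- for $1\le i\le s$ and every $v$, bit $\ell_i$ of $h(v)$ is $\beta_i(v)$;
- for $0\le i\le s$, segment $i$ of $h(v)$ depends only on the block of $v$ in $\pi_i$.

**Lemma 3.2.** *For every weight $g$ and every $h\colon[m]\to\{0,1\}^b$,*
$$g(\operatorname{tp}(h))=\sum_{S\,:\,h\text{ fits }S}g(E_S).$$

*Proof.* Let $F_\ell$ be the type of the map sending $v$ to bit $\ell$ of $h(v)$. Then $\operatorname{tp}(h)=F_1\cdots F_b$. By item 1 of Lemma 3.1,
$$\operatorname{tp}(h)E_\bot=\sum E_{\sigma_0}F_1E_{\sigma_1}\cdots F_bE_{\sigma_b},$$
where the sum ranges over all sequences of partitions with $\sigma_b=\bot$. By item 3, only non-increasing sequences contribute. Such a sequence is determined by its chain $c$ of distinct values and by the positions $\ell_1<\dots<\ell_s$ at which $\sigma_{\ell-1}\ne\sigma_\ell$.

At a position $\ell$ of segment $i$, item 4 replaces $E_{\pi_i}F_\ell E_{\pi_i}$ by $\chi_{\pi_i}(F_\ell)E_{\pi_i}$. At position $\ell_i$, item 2 makes the summand vanish unless the bits are constant on the blocks of $\pi_i$. The summand is therefore $E_S$ if $h$ fits a scheme $S$ with this chain and these positions, and zero otherwise. There is at most one such scheme. Applying $g$ concludes the proof. ∎

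**Example 3.3.** For $m=2$, the types are $1$, $F_<$ and $F_>$. The two idempotents are $E_\bot=\frac12(F_<+F_>)$ and $1-E_\bot$. For the weight with $g(F_<)=1$ and $g(F_>)=0$, the lemma reads
$$\mathbf 1[x<y]+\tfrac12\mathbf 1[x=y]=\tfrac12+\sum_{\ell=1}^b\mathbf 1[x,y\text{ agree before bit }\ell]\cdot\frac{y_\ell-x_\ell}{2}.$$
The terms that join $x$ with $y$ cancel when this identity is added to its mirror image.

## 4. From compound queries to self-join free conjunctive queries

We fix a compound query $Q(x_1,\dots,x_n)$ for the whole section.

### 4.1. A normal form

Let $m\in[n]$. Consider the CQs on $[m]$ obtained from a CQ of $Q$ by substituting its free variables along a map $\{x_1,\dots,x_n\}\to[m]$. Take all conjunctions of these, including the empty one, with quantified variables renamed apart. They fall into finitely many equivalence classes, and we let $\mathcal M_m$ contain one core from each class. The relation $\to$ is a partial order on $\mathcal M_m$, so
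$$\text{the matrix }\big(\mathbf 1[M'\to M]\big)_{M,M'\in\mathcal M_m}\text{ is invertible.} \tag{2}$$
Let $\Lambda_m$ be the set of surjections $q\colon[n]\to[m]$.

**Lemma 4.1.** *There is a unique family of weights $g_{M,q}$, for $m\in[n]$, $M\in\mathcal M_m$ and $q\in\Lambda_m$, such that on every database the functions*
$$\Phi_q(h)=\sum_{M\in\mathcal M_m}\mathbf 1[h\models M]\;g_{M,q}(\operatorname{tp}(h))\qquad(h\colon[m]\to D)$$
*have the following properties.*

*(a) For injective $h$, the value $\Phi_q(h)$ depends only on the tuple $h\circ q$.*

*(b) For every $Z\subseteq D^n$,*
$$|Q(\mathbf D)\cap Z|=\sum_{m=1}^n\frac1{m!}\sum_{h\colon[m]\to D}\ \sum_{q\in\Lambda_m\,:\,h\circ q\in Z}\Phi_q(h).$$

*This family is computable from $Q$.*

*Proof.* It suffices to obtain (b) for singletons $Z=\{a\}$. We proceed by decreasing $m$. Let $\Delta_m(a)$ be $\mathbf 1[a\in Q(\mathbf D)]$ minus the summands of (b) with index larger than $m$.

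If $a$ has exactly $m$ distinct entries, the summands with smaller index vanish. Moreover, exactly $m!$ pairs $(h,q)$ of index $m$ satisfy $h\circ q=a$, and all of them have $h$ injective. For such tuples, (a) and (b) therefore amount to
$$\Phi_q(h)=\Delta_m(h\circ q)\quad\text{for all }q\in\Lambda_m\text{ and all injective }h. \tag{3}$$

Fix $q$ and a linear order $L$ on $[m]$. We claim that, for $h$ of type $L$, the value $\Delta_m(h\circ q)$ is a linear combination of the values $\mathbf 1[h\models M]$ with $M\in\mathcal M_m$, whose coefficients depend only on $q$ and $L$.

For $\mathbf 1[h\circ q\in Q(\mathbf D)]$, the comparisons are decided by $q$ and $L$. We then expand the remaining Boolean function of CQs as a multilinear polynomial.

Consider next a pair $(h',q')$ of index $m'>m$ with $h'\circ q'=h\circ q$. Since $h$ is injective, such an $h'$ exists exactly when $q=\tau\circ q'$ for some $\tau\colon[m']\to[m]$, and then $h'=h\circ\tau$. The type of $h'$ is determined by $L$ and $\tau$. Also, $h'\models M'$ holds exactly when $h$ satisfies the result of substituting $\tau$ in $M'$, which is equivalent to a member of $\mathcal M_m$. This proves the claim.

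Taking the coefficients as the values $g_{M,q}(L)$ gives (3). For uniqueness, evaluate (3) with $h$ the identity, on each member of $\mathcal M_m$ ordered compatibly with $L$, and use (2). ∎

### 4.2. Active terms

Let $M\in\mathcal M_m$, and let $c=(\pi_0>\dots>\pi_s)$ be a chain on $[m]$. A *piece* of level $i$ is a pair $(i,B)$ with $B\in\pi_i$. The pieces form a forest, in which $(i-1,B')$ is the parent of $(i,B)$ if $B\subseteq B'$. Let $\mathcal P_c$ be the set of pieces. For $v\in[m]$, let $\mathcal P_c(v)$ be the set of the $s+1$ pieces whose block contains $v$.

The *split query* $M_c$ is a self-join free CQ. Its free variables are the pieces, and its quantified variables are those of $M$. It has the following atoms:

- for each $v\in[m]$, an atom $\mathrm{Dom}_v$ on the variables $\mathcal P_c(v)$;
- for each atom $A$ of $M$, an atom $\hat A$ on the quantified variables of $A$ and on the sets $\mathcal P_c(v)$ for the free variables $v$ of $A$.

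A *term* is a tuple $t=(M,c,\bar v,u)$, where $\bar v=(v_1,\dots,v_{p-1})\in[m]^{p-1}$ for some $p\in[n]$, and $u=(j,B)$ is a piece. It describes the stage of an access at which $x_1,\dots,x_{p-1}$ are known and segment $j$ of $x_p$ is being searched. We put
$$
\begin{aligned}
X_t&=\mathcal P_c(v_1)\cup\dots\cup\mathcal P_c(v_{p-1})\cup\{\text{proper ancestors of }u\},\\
\Lambda_t&=\{q\in\Lambda_m: q(i)=v_i\text{ for all }i<p,\text{ and }q(p)\in B\},\\
g_t&=\sum_{q\in\Lambda_t}g_{M,q}.
\end{aligned}
$$
The term $t$ is *active* if $g_t$ detects $c$.

**Example 4.2.** For $Q_{\min}$, let $M=\{R_1(1,3),R_2(2,4)\}$, $q=(1,2,3,3,4)$ and $q'=(1,2,4,3,4)$. The weight $g_{M,q}$ is $1$ on the linear orders that place $3$ before $4$, and $0$ on the others. We have $g_{M,q'}=1-g_{M,q}$. Up to renaming $[4]$, these are the only non-zero weights.

Let $c=(1|2|34>\bot)$ and $t=(M,c,(1,2),u)$ with $u=(0,\{3,4\})$. In $M_c$, the piece $u$ joins the atoms coming from $R_1$ and $R_2$, and $\operatorname{cost}(X_t,u)=2$. The weight $g_{M,q}$ detects $c$. However, $g_t=g_{M,q}+g_{M,q'}$ is constant and does not detect $c$, so this expensive term is inactive.

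The main result of this section is that the active terms determine the complexity of $Q$.

**Theorem 4.3.** *Let $Q$ be a compound query and $\eta\ge1$. Direct access for $Q$ is solvable with exponent $\eta$ if and only if $\mathrm{Count}(M_c,X_t,u)$ is solvable with exponent $\eta$ for every active term $t=(M,c,\bar v,u)$.*

By Lemma 2.1, we may work with box counting. The next two subsections prove the two directions.

### 4.3. From active terms to direct access

Write the elements of $D$ with $b=\max(1,\lceil\log_2|D|\rceil)$ bits. For every $m$, every $M\in\mathcal M_m$ and every scheme $S$ on $[m]$ with chain $c$, we build a database $\mathbf D_{M,S}$ for $M_c$. A piece $(i,B)$ stands for the common segment $i$ of the variables in $B$, read as an integer.

The relation $\mathrm{Dom}_v$ lists the segments of the elements of $D$ that have bit $\beta_i(v)$ at position $\ell_i$ for all $i$. For an atom $A$, we scan the assignments satisfying $A$. We keep those in which every free variable has its prescribed bits, and in which free variables sharing a piece agree on the corresponding segment. Cutting the values of the free variables into segments gives the relation of $\hat A$.

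This database has size $O(|\mathbf D|)$ and is built in quasilinear time. The answers of $M_c$ on it are in bijection with the maps $h\models M$ that fit $S$. We preprocess it for every active term with this $M$ and this $c$. There are polylogarithmically many schemes, so the total time is $\tilde O(|\mathbf D|^\eta)$.

Every interval is a disjoint union of $O(b)$ *dyadic* intervals, that is, sets of elements with a prescribed prefix. We may thus consider a box $Z$ whose interval is given by a prefix of length $\ell$, with $0\le\ell\le b$. Lemmas 4.1 and 3.2 give
$$|Q(\mathbf D)\cap Z|=\sum_{m}\frac1{m!}\sum_{M,\,S}\ \sum_{q\in\Lambda_m}g_{M,q}(E_S)\cdot\big|\{h: h\models M,\ h\text{ fits }S,\ h\circ q\in Z\}\big|. \tag{4}$$

Fix $m$, $M$ and $S$, and let $j$ be the largest index with $\ell_j\le\ell$. If $h$ fits $S$, the first $\ell$ bits of $h(v)$ are the same for all $v$ in a block of $\pi_j$. Hence the cardinality in (4) depends on $q$ only through the term
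$$t=\big(M,c,(q(1),\dots,q(p-1)),u\big),$$
where $u$ is the piece of level $j$ containing $q(p)$.

We group the summands by $t$. The coefficient of a group is $g_t(E_S)$, which is zero unless $t$ is active.

It remains to compute the cardinality for an active $t$. The condition $h\circ q\in Z$ prescribes some bits at the positions $\ell_i$, the values of the pieces in $X_t$, and a prefix of the value of $u$. If these prescriptions contradict each other or the maps $\beta_i$, the cardinality is zero. Otherwise it is the result of one request to $\mathrm{Count}(M_c,X_t,u)$ on $\mathbf D_{M,S}$.

Thus (4) is evaluated in polylogarithmic time. This proves the "if" direction of Theorem 4.3.

### 4.4. From direct access to active terms

Assume now that box counting for $Q$ is solvable with exponent $\eta$. We first isolate one CQ of the normal form, and then one chain.

**Lemma 4.4.** *For every $M\in\mathcal M_m$, the following problem is solvable with exponent $\eta$. The input is a database $\mathbf C$ with pairwise disjoint subsets $C_1,\dots,C_m$ of its domain. A request is a box $Z$, and asks for*
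$$\Gamma_M(Z)=\sum_{\substack{h\in C_1\times\dots\times C_m\\ h\models M}}\ \sum_{q\in\Lambda_m\,:\,h\circ q\in Z}g_{M,q}(\operatorname{tp}(h)).$$

*Proof.* Let $M_0\in\mathcal M_m$, viewed as a database with an arbitrary order. Form the direct product $\mathbf C\times M_0$, ordered lexicographically, and let $\mathrm{pr}$ be its projection to $\mathbf C$. Give colour $v\in[m]$ to the elements $(d,v)$ with $d\in C_v$, and colour $0$ to all other elements.

For $r_0,\dots,r_m\in[n+1]$, replace every element of colour $v$ by $r_v$ consecutive copies. A tuple of copies belongs to a relation exactly when the tuple of originals does. This gives a constant number of databases of size $O(|\mathbf C|)$, which we preprocess for $Q$. In each of them, the preimage of $Z$ is a disjoint union of a constant number of boxes. We can therefore count the answers in this preimage.

Let $h$ map $[m']$ to $\mathbf C\times M_0$. Let $\tilde h$ choose a copy of $h(v)$ for each $v$, uniformly and independently. The maps $h$ and $\tilde h$ satisfy the same CQs. Breaking the ties of $\tilde h$ uniformly gives a random linear order refining $\operatorname{tp}(h)$. Its distribution is invariant under permutations within the classes of tied elements of $h$, so it is uniform among these refinements. Hence $\Phi_q(\tilde h)$ has average $\Phi_q(h)$.

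By Lemma 4.1(b), the number of answers in the preimage of $Z$ is therefore
$$\sum_{m'=1}^n\frac1{m'!}\sum_{h\colon[m']\to\mathbf C\times M_0}\ \prod_{v\in[m']}r_{\operatorname{colour}(h(v))}\sum_{q\in\Lambda_{m'}\,:\,\mathrm{pr}\circ h\circ q\in Z}\Phi_q(h).$$
This is a polynomial of degree at most $n$ in $r_0,\dots,r_m$. By interpolation, we obtain its coefficient of $r_1\cdots r_m$.

The maps contributing to this coefficient have $m'=m$ and use each of the colours $1,\dots,m$ once, so they are injective. By Lemma 4.1(a), we may drop the factor $1/m!$ and keep only the maps in which $h(v)$ has colour $v$.

These are the maps $v\mapsto(h_0(v),v)$ with $h_0\in C_1\times\dots\times C_m$. Such a map has the same type as $h_0$, since $h_0$ is injective. It satisfies $M'$ exactly when $h_0\models M'$ and $M'\to M_0$. The coefficient is thus
$$\sum_{M'\in\mathcal M_m}\mathbf 1[M'\to M_0]\;\Gamma_{M'}(Z).$$
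We compute this value for every $M_0\in\mathcal M_m$, and recover $\Gamma_M(Z)$ by (2). ∎

*Proof of the "only if" direction of Theorem 4.3.* Let $t=(M,c,\bar v,u)$ be active, with $u=(j,B)$. Choose types $G_1,\dots,G_s$ such that
$$\gamma=g_t(c[G_1,\dots,G_s])\ne0.$$
Let $\mathbf D$ be a database for $M_c$. We may assume that its relations are non-empty.

*The database.* We build a database $\mathbf C$ of size $O(|\mathbf D|)$. Its domain $C$ consists of the sets $C_v=\{(v,\alpha):\alpha\in\mathrm{Dom}_v\}$ for $v\in[m]$, and of the pairs $(y,d)$ with $y$ quantified in $M$ and $d\in D$.

For every atom $A$ of $M$ and every tuple $\alpha$ of $\hat A$, we form a fact from $A$. Each free variable $v$ is replaced by $(v,\alpha|_{\mathcal P_c(v)})$, and each quantified variable $y$ by $(y,\alpha(y))$. We add this fact to $\mathbf C$ if all its entries lie in $C$. Taking first coordinates defines a homomorphism $\kappa$ from $\mathbf C$ to $M$.

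Let $h\in C_1\times\dots\times C_m$, and write $h(v)=(v,\alpha_v)$. Call $h$ *coherent* if the assignments $\alpha_v$ agree on common pieces. We claim that taking the union of the $\alpha_v$ is a bijection from the coherent maps $h\models M$ to the answers of $M_c$.

An answer of $M_c$ clearly gives such a map. Conversely, let a homomorphism $f$ from $M$ to $\mathbf C$ extend a coherent $h$. Then $\kappa\circ f$ fixes $[m]$, so it is an automorphism of the core $M$. Replacing $f$ by $f\circ(\kappa\circ f)^{-1}$, we may assume that $\kappa\circ f$ is the identity. The image of each atom $A$ then comes from a tuple of $\hat A$. Hence the second coordinates of $f$ satisfy $M_c$, which proves the claim.

*The orders.* For $\alpha\in\mathrm{Dom}_v$, let $\alpha^i$ be its value on the piece of level $i$. For $h$ as above, let $T_i$ be the type of $v\mapsto\alpha_v^i$. Then $h$ is coherent exactly when $\chi_{\pi_i}(T_i)=1$ for all $i$.

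Put $W_0=E_{\pi_0}$, and $W_i=E_{\pi_{i-1}}G_iE_{\pi_i}$ for $i\in[s]$. Item 4 of Lemma 3.1 and the identity $E_\bot T_s=E_\bot$ give
$$W_0T_0W_1T_1\cdots W_sT_s=\mathbf 1[h\text{ is coherent}]\cdot c[G_1,\dots,G_s]. \tag{5}$$

Write $W_i=\sum_F\lambda_i(F)F$. Every type in this sum has support at most $\pi_i$. For each sequence $\bar F=(F_0,\dots,F_s)$ of such types, we define an order on $C$. Represent each $F_i$ by a map $[m]\to[m]$, and sort the elements $(v,\alpha)$ lexicographically by the key
$$\big(F_0(v),\alpha^0,F_1(v),\alpha^1,\dots,F_s(v),\alpha^s\big).$$
The keys are distinct because $F_s$ is a linear order. The elements $(y,d)$ are placed last. In this order,
$$\operatorname{tp}(h)=F_0T_0F_1T_1\cdots F_sT_s. \tag{6}$$
The number of sequences $\bar F$ is constant, and we apply Lemma 4.4 to $\mathbf C$ under each of these orders.

*The requests.* Let $(\xi,I)$ be a request. For $i<p$, put $a_i=(v_i,\xi|_{\mathcal P_c(v_i)})$. If some $a_i$ is not in $C$, the answer is zero. Otherwise, let $Y$ be the set of elements $(v,\alpha)$ such that $v\in B$, $\alpha$ agrees with $\xi$ on the proper ancestors of $u$, and $\alpha(u)\in I$. Put
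$$Z=\{a_1\}\times\dots\times\{a_{p-1}\}\times Y\times C^{n-p}.$$

The set $Y$ does not depend on $\bar F$. We check that it is a union of at most $m$ intervals in each order. Let $\xi^0,\dots,\xi^{j-1}$ be the values of $\xi$ on the proper ancestors of $u$. For $v\in B$, the elements whose key starts with
$$\big(F_0(v),\xi^0,\dots,F_{j-1}(v),\xi^{j-1},F_j(v),d\big)\quad\text{for some }d\in I$$
form an interval, which can be found by binary search. This interval contains $Y\cap C_v$. It is contained in $Y$, because $F_j(v')=F_j(v)$ implies $v'\in B$. Any two of these intervals are equal or disjoint.

We can therefore compute the value $\Gamma_M^{\bar F}(Z)$ of Lemma 4.4 in each order. By (6), linearity and (5),
$$\sum_{\bar F}\Big(\prod_{i=0}^s\lambda_i(F_i)\Big)\Gamma_M^{\bar F}(Z)=\sum_{\substack{h\text{ coherent}\\ h\models M}}\ \sum_{q\,:\,h\circ q\in Z}g_{M,q}(c[G_1,\dots,G_s]).$$
Let $\alpha$ be the answer of $M_c$ corresponding to $h$. Then $h\circ q\in Z$ holds exactly when $q\in\Lambda_t$, $\alpha|_{X_t}=\xi$ and $\alpha(u)\in I$. The right-hand side is thus $\gamma$ times the requested number, and we divide by $\gamma$. ∎

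## 5. Tractability results and their optimality

In this section, we turn Theorem 4.3 into explicit bounds.

### 5.1. The width of a compound query

The *cost* of a term $t=(M,c,\bar v,u)$ is $\operatorname{cost}(X_t,u)$ in $H(M_c)$. Its *quantifier cost* is the least cost of an extension of $\mathcal P_c$ in $H(M_c)$, which is zero if $M$ has no quantified variable.

The *width* $w(Q)$ is the maximum of $1$ and of the costs and quantifier costs of all active terms. It is a rational number computable from $Q$.

**Theorem 5.1.** *Every compound query $Q$ admits direct access with preprocessing time $\tilde O(|\mathbf D|^{w(Q)})$ and polylogarithmic access time.*

The cost of a term bounds a single elimination step, whereas Lemma 2.2 needs a whole extension. The other steps are provided by other active terms.

**Lemma 5.2.** *For every active term $t=(M,c,\bar v,u)$, there are active terms $t_i=(M,c,\bar v_i,u_i)$, for $i\in[r]$, such that $t_1=t$,*
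$$X_{t_{i+1}}=X_{t_i}\cup\{u_i\}\ \text{ for }i<r,\qquad\text{and}\qquad X_{t_r}\cup\{u_r\}=\mathcal P_c .$$

*Proof.* Let $u=(j,B)$, and let $\bar v$ have length $p-1$. We define the *successors* of $t$.

- If $j<s$, they are obtained by replacing $u$ with one of its children.
- If $j=s$ and $p<n$, then $B=\{v\}$ for some $v$. They are obtained by appending $v$ to $\bar v$ and replacing $u$ with a piece of level $0$.

In both cases, every successor $t'$ has $X_{t'}=X_t\cup\{u\}$, and $\Lambda_t$ is the disjoint union of the sets $\Lambda_{t'}$. Hence $g_t=\sum_{t'}g_{t'}$, and some successor is active.

We follow active successors until we reach a term $t_r$ with $j=s$ and $p=n$. As $t_r$ is active, $\Lambda_{t_r}$ contains a map $q$. Then $X_{t_r}\cup\{u_r\}=\bigcup_{i\in[n]}\mathcal P_c(q(i))$, which equals $\mathcal P_c$ because $q$ is surjective. ∎

*Proof of Theorem 5.1.* Let $t$ be active. List the pieces $u_1,\dots,u_r$ of Lemma 5.2, skipping those with $u_i\in X_{t_i}$, and append an extension of $\mathcal P_c$ of least cost. The result is an extension of $X_t$ of cost at most $w(Q)$ that satisfies the conditions of Lemma 2.2. We conclude by Theorem 4.3. ∎

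### 5.2. Optimality for quantifier-free queries

**Theorem 5.3.** *Assume the Set Intersection Hypothesis. For every quantifier-free query $Q$, direct access is not solvable with any exponent $\eta$ such that $1\le\eta<w(Q)$.*

*Proof.* Suppose that it is. Since $w(Q)>1$ and all quantifier costs are zero, some active term $t=(M,c,\bar v,u)$ has cost $w(Q)$. By Theorem 4.3, $\mathrm{Count}(M_c,X_t,u)$ is solvable with exponent $\eta$.

Let $K$ be the component of $u$ in $H(M_c)-X_t$, and let $W=\{u\}\cup\partial K$. By linear programming duality, there are non-negative rationals on $W$ with total $w(Q)$ and with sum at most $1$ on each edge. Let $\lambda$ be a common denominator, and put $r=\lambda w(Q)$, an integer at least $2$. We can then distribute $r$ *slots* among the variables of $W$ so that each edge holds at most $\lambda$ slots.

Given an instance of $r$-set intersection of size $N$, we build a database for $M_c$. A value of a variable consists of the name of a set for each of its slots. For a variable of $K$, these names are followed by an element of the union of the sets. A variable outside $K$ without slots has a single possible value. Values are tagged by their variable and ordered lexicographically.

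The relation of an atom disjoint from $K$ contains all assignments of its variables. The relation of an atom meeting $K$ contains the assignments in which all its variables from $K$ carry the same element $z$, and $z$ belongs to every set named in its slots. Each relation has at most $N^\lambda$ tuples and can be built in time $\tilde O(N^\lambda)$. The domain consists of the values that occur in the relations.

A request of $r$ sets fills the slots. Since $\partial K\subseteq X_t$, it determines an assignment $\xi$ of $X_t$ and an interval $I$ of values of $u$. (If $\xi$ uses a value outside the domain, we count zero answers.)

As $K$ is connected, all its variables carry the same element $z$ in an answer. Every variable of $W$ lies in an atom meeting $K$, so $z$ belongs to all $r$ sets. Conversely, every element of the intersection gives exactly one answer. The count for $(\xi,I)$ is therefore the size of the intersection.

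This solves $r$-set intersection with exponent $\lambda\eta<r$, a contradiction. ∎

**Remark 5.4.** The conclusion of Theorem 5.3 implies its hypothesis. The star query $\bigwedge_{i\le r}R_i(x_i,z)$, with $z$ last in the order, has width $r$ by Theorem 6.1 below. We show that box counting for it reduces to $r$-set intersection.

Let $R_i(a)=\{z:R_i(a,z)\}$. For $p\le r$ and a dyadic interval $I$, put
$$\mu_{p,I}(z)=|\{a\in I:R_p(a,z)\}|\cdot\prod_{i>p}|\{a:R_i(a,z)\}|.$$
Store the non-empty sets of the forms $R_i(a)$, $R_1(a)\cap I$ and $\{z:\text{bit }j\text{ of }\mu_{p,I}(z)\text{ is }1\}$. Their total size is $\tilde O(|\mathbf D|)$.

A box with interval $I$ on $z$ needs one intersection. A box with interval $I$ on $x_p$ asks for the sum of $\mu_{p,I}$ over $\bigcap_{i<p}R_i(a_i)$, which needs one intersection per bit.

### 5.3. A dichotomy for queries with projections

With quantifiers, exact exponents would include those of Boolean CQ evaluation, which are unknown. The quasilinear case can still be settled.

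**Theorem 5.5.** *Assume the Sparse Hyperclique Hypothesis. A compound query $Q$ admits direct access with quasilinear preprocessing time and polylogarithmic access time if and only if $w(Q)=1$.*

We write $H+X$ for the hypergraph $H$ with the additional edge $X$.

**Lemma 5.6.** *Suppose that $H+X$ is acyclic.*

1. *The set $X$ has an extension in $H$ in which, at every step, the set $\{u\}\cup\partial K$ lies in an edge of $H$.*
2. *If $H+(X\cup\{u\})$ is also acyclic, then $\operatorname{cost}(X,u)\le1$ in $H$.*

*Proof.* Root a join tree of $H+X$ at $X$. The *top* of a vertex is the highest node containing it. List the vertices outside $X$ by non-decreasing depth of their top.

Let $y$ be a vertex of the list, $e$ its top, and $K$ its component at its step. The tops of two adjacent vertices are comparable in the tree. Following paths from $y$ in $K$, we see that all vertices of $K$ have their top in the subtree rooted at $e$. A vertex of $\partial K$ therefore occurs in this subtree. Its top is no deeper than $e$, so it belongs to $e$. This proves item 1.

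For item 2, assume $u\notin X$, and let $K$ be its component in $H-X$. Let $K'$ be a component of $K\setminus\{u\}$. By item 1 for $X\cup\{u\}$, applied at the first vertex of $K'$, the set $\partial K'$ lies in an edge of $H$. Since $u\in\partial K'$ for every such $K'$, every vertex of $\partial K$ is adjacent to $u$.

As $\partial K\subseteq X$, the vertices of $\{u\}\cup\partial K$ are pairwise adjacent in $H+X$, so they lie in one of its edges. This edge contains $u$, so it is an edge of $H$. ∎

*Proof of Theorem 5.5.* One direction is Theorem 5.1. For the other, let $t=(M,c,\bar v,u)$ be active. By Theorem 4.3, $\mathrm{Count}(M_c,X_t,u)$ is solvable with exponent $1$.

Let $X$ be either $X_t$ or $X_t\cup\{u\}$. Add to $M_c$ a fresh atom on $X$, and quantify all variables. The resulting Boolean CQ can be evaluated in quasilinear time, with one request for each tuple of the new relation (or a single request if $X=\emptyset$). By the hypothesis, $H(M_c)+X$ is acyclic. Item 2 of Lemma 5.6 then shows that $t$ has cost at most $1$.

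The same argument for the last term of Lemma 5.2 shows that $H(M_c)+\mathcal P_c$ is acyclic. By item 1 of Lemma 5.6, the quantifier cost of $t$ is at most $1$. ∎

## 6. Self-joins, negations and unions

We now return to the question of [CCIS26]. A *signed join query* is given by two sets $P$ and $N$ of atoms on $x_1,\dots,x_n$. It asks that all atoms of $P$ hold and that no atom of $N$ does. If $P\cap N\ne\emptyset$, it has no answers, as observed in [CCIS26]. We show that this is the only way in which self-joins can lower the exponent. Let $Q^{\mathrm{sf}}$ be obtained from $Q$ by giving each atom its own relation symbol.

**Theorem 6.1.** *Let $Q$ be a signed join query with $P\cap N=\emptyset$, possibly with self-joins. For every $\eta\ge1$, direct access is solvable with exponent $\eta$ for $Q$ if and only if it is for $Q^{\mathrm{sf}}$. Moreover,*
$$w(Q)=\max_{N'\subseteq N}\iota(P\cup N').$$

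*Proof.* Identify $x_i$ with $i$. For every tuple $a$,
$$\mathbf 1[a\in Q(\mathbf D)]=\sum_{N'\subseteq N}(-1)^{|N'|}\,\mathbf 1[a\models P\cup N'].$$
The sets $P\cup N'$ are pairwise distinct, and $|P\cup N'|=|P|+|N'|$.

By uniqueness in Lemma 4.1, all weights with $m<n$ vanish. For $m=n$, the weight $g_{M,q}$ is the constant $(-1)^{|M|-|P|}$ if $M$ is the image under $q$ of some $P\cup N'$, and it is zero otherwise. The sign depends only on $M$. Thus $g_t$ is constant, and it is non-zero as soon as one of its summands is.

The linear map sending every type to $1$ is multiplicative. It sends $E_\bot$ to $1$. It sends every other $E_\pi$ to $0$, by item 2 of Lemma 3.1 applied to a linear order $F$. A non-zero constant weight therefore detects the chain $(\bot)$ and no other chain.

Let $J_{N'}$ be the self-join free version of $P\cup N'$, with an additional unary atom on each variable. Up to renaming, the problems of the active terms are exactly
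$$\mathrm{Count}(J_{N'},\{x_1,\dots,x_{p-1}\},x_p)\qquad\text{for }N'\subseteq N\text{ and }p\in[n].$$
This gives the formula for $w(Q)$. The same problems arise for $Q^{\mathrm{sf}}$, so the equivalence follows from Theorem 4.3. ∎

The width in Theorem 6.1 is the fractional signed hyperorder width that [CCIS26] assigns to the reversed order. The proof relies on isomorphic monomials having the same sign. This fails for unions, even without negation or comparisons.

For $k\ge2$, let $\theta_j$ be the positive formula stating that at least $j$ of the atoms $R_1(x_1,z),\dots,R_k(x_k,z)$ hold. Define the following union of join queries:
$$Q_k(x_1,\dots,x_k,z,y_1,\dots,y_k)=\bigvee_{i<j}\big(V_i(y_i)\wedge V_j(y_j)\big)\ \vee\ \bigvee_{j=1}^k\big(V_j(y_j)\wedge\theta_j\big).$$
Let $Q_k'$ be obtained by replacing all the symbols $V_j$ with a single symbol $V$.

**Proposition 6.2.** *We have $w(Q_k)\ge k$, whereas $Q'_k$ admits direct access with quasilinear preprocessing time and polylogarithmic access time.*

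*Proof.* In the multilinear expansion of $Q_k$, the monomial
$$M=\{V_k(y_k),R_1(x_1,z),\dots,R_k(x_k,z)\}$$
has coefficient $1$, and no other monomial is isomorphic to it. As in the previous proof, each $g_{M,q}$ is constant. Its value is $0$ or $1$, and it is $1$ when $q$ is the identity. The term with chain $(\bot)$, prefix $x_1,\dots,x_k$ and the piece of $z$ is thus active. Its cost is $k$.

Now consider $Q'_k$. Fix values of $x_1,\dots,x_k,z$ for which exactly $r$ of the atoms $R_i(x_i,z)$ hold. The number of completions $(y_1,\dots,y_k)$ is
$$\nu+r\cdot|V|\cdot(|D|-|V|)^{k-1},$$
where $\nu$ is the number of tuples with at least two entries in $V$. This is an affine function of $r=\sum_i\mathbf 1[R_i(x_i,z)]$. A box that does not constrain the variables $y_j$ therefore reduces to range counts in single relations $R_i$.

In any other box, $x_1,\dots,x_k,z$ are fixed, so $r$ is known. The count then depends only on how many elements of $V$ and of $D\setminus V$ each factor of the box contains. All these numbers are found by binary search after sorting. ∎

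## 7. Conclusion and future work

We have shown that lexicographic direct access for a compound query is unconditionally equivalent to the counting problems of its active terms. Under the Set Intersection Hypothesis, this gives the optimal preprocessing exponent of every quantifier-free query. Under the Sparse Hyperclique Hypothesis, it gives a decidable quasilinear dichotomy for all compound queries.

Several questions remain. Our bounds are in data complexity, and both the constants and the degree of the logarithmic factors depend on the query. They do not replace the combined complexity bounds that [CCIS26] obtains from circuits. For queries with projections and width above $1$, we do not claim that $w(Q)$ is optimal, although Theorem 4.3 reduces this question to self-join free CQs. Finally, negated atoms and comparisons on quantified variables lie outside our framework, because the product in Lemma 4.4 does not preserve them. Covering them would require another way of isolating a term.
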